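# A Short Proof of Error Propagation for Truncated Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the error propagation theorem of Farahmand, Nikovski, Igarashi, and Konaka (2016) for receding-horizon planning with an estimated terminal value. The setting is a finite-horizon Markov Decision Process with finitely many actions, bounded rewards and value iterates, and finite concentrability coefficients. The proof compares each plan with the preceding one and adds up the comparisons. It never estimates how far the backed-up values are from the optimal ones. With the model error at each state measured in total variation, it bounds the expected performance loss by either the $L_1$ or the $L_2$ norms of the errors, with constant 2. Examples show that two other readings of the original $L_2$ clause are false.

## 1 Introduction

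We study the loss incurred by planning only $H$ steps ahead in a Markov Decision Process (MDP) with horizon $T$. Truncated Approximate Dynamic Programming (TADP) starts from a learned terminal value, performs at most $H$ approximate backups in an approximate model, takes one action, and plans again. Theorem 1 of (Farahmand et al. 2016) bounds its loss by a sum of concentrability coefficients times

$$H\,(\text{backup error}+\text{model error})+\text{terminal value error}.$$

That paper outlines a proof and defers the details to an extended version. We know of no published complete proof.

The outline follows the method of (Munos 2007; Farahmand, Munos, and Szepesvári 2010). It bounds the error of the computed values pointwise, converts this into a pointwise bound on the policy loss, and changes measure. The shortest form of this method that we know combines a recursion for the norm of the value error with the performance difference lemma (Kakade and Langford 2002; Chen and Jiang 2019). For TADP these two ingredients are not enough. The last $H$ plans share one terminal value, so adding their value errors counts its error $H$ times, which the theorem does not allow (Example 1). A further argument is needed for the end of the horizon.

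Our proof needs no error recursion, no conversion of value error into policy loss, and no separate analysis of the final plans. We complete each plan to a full policy by putting the executed decisions before it and optimal decisions after it. These policies lead from an optimal policy to the executed one. Two consecutive policies differ only within one planning window, and there the newer one is exactly optimal for a perturbed reward. The theorem is the sum of these optimality inequalities, in which the repeated terminal errors cancel.

Section 2 recalls the algorithm and credits the ideas we use. Section 3 states and proves the theorem, for finite action sets, bounded rewards and iterates, and finite concentrability coefficients. Section 4 gives the examples.

## 2 Truncated Approximate Dynamic Programming Framework

The MDP has a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $\mathcal P$, and bounded measurable expected rewards $r_1,\dots,r_T$. Boundedness of the rewards serves only to make expectations finite. The task is fixed, so its parameter is omitted. We write

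$$(\mathcal PV)(x,a)=\int \mathcal P(\mathrm dy|x,a)V(y),$$

and likewise for other kernels. A decision rule is a measurable map $\mathcal X\to\mathcal A$, and a policy is a sequence of $T$ decision rules. Let $V^*_s$ be the optimal value function at time $s$, and let $\pi^*=(\pi_1^*,\dots,\pi_T^*)$ be an optimal policy obtained by backward induction.

TADP is given a model $\hat{\mathcal P}$, terminal value estimates $\bar V_s$, and a planning horizon $H\ge1$. Put $m(t)=\min\{t+H,T\}$. At time $t<T$, the planner sets $\hat V_{t,m(t)}=\bar V_{m(t)}$ and computes, for $s=m(t)-1,\dots,t$,

$$\hat V_{t,s}(x)=\max_{a\in\mathcal A}\Big\{r_s(x,a)+(\hat{\mathcal P}\hat V_{t,s+1})(x,a)\Big\}+e_{t,s}(x). \tag{1}$$

Here $e_{t,s}$ is whatever error the approximation makes, and all functions are measurable. Let $\pi_{t,s}$ be a decision rule attaining the maximum. Of this plan, only $\pi_{t,t}$ is executed. At time $T$ there is no continuation value, so $\pi_{T,T}$ maximizes $r_T$ and we may take $\pi^*_T=\pi_{T,T}$. The executed policy is

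$$\bar\pi=(\pi_{1,1},\dots,\pi_{T,T}).$$

If the approximations are random, we fix their realization.

The ideas behind our proof are known in other settings. Comparing a new plan with the previous plan, extended by a terminal controller, is standard in model predictive control (Mayne et al. 2000; Chatterjee and Lygeros 2013). Hybrid sequences between an offline optimum and an online algorithm are used in online optimization with predictions (Lin et al. 2012; Chen et al. 2016). Bellman errors are treated as reward perturbations in (Zanette, Wainwright, and Brunskill 2021; Xie et al. 2021). Our summation within one plan is a finite-horizon form of the telescoping argument of (Xie and Jiang 2020). Our contribution is to combine these ideas into a direct proof of the TADP bound. No result of these works is assumed.

## 3 Theoretical Analysis

Fix an initial distribution $\rho$ and a distribution $\nu$ under which errors are measured. Besides the backup errors $e_{t,s}$, there are the terminal value errors $\delta_s=\bar V_s-V_s^*$ and the model error $\Delta\mathcal P=\hat{\mathcal P}-\mathcal P$. For a decision rule $\pi$, let

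$$\|\Delta\mathcal P^\pi\|_{1,p(\nu)}=\left[\int\Big(\int\big|\Delta\mathcal P(\mathrm dy|x,\pi(x))\big|\Big)^p\,\nu(\mathrm dx)\right]^{1/p}.$$

**Definition 1** (Concentrability Coefficients)**.** *Let $\rho\mathcal P^{\pi_{1:k}}$ be the law of the state after starting from $\rho$ and applying $k\ge0$ decision rules $\pi_1,\dots,\pi_k$ in the true MDP. Set*

$$\kappa_1(k)=\sup_{\pi_{1:k}}\left\|\frac{\mathrm d(\rho\mathcal P^{\pi_{1:k}})}{\mathrm d\nu}\right\|_{\infty},\qquad 
\kappa_2(k)=\sup_{\pi_{1:k}}\left\|\frac{\mathrm d(\rho\mathcal P^{\pi_{1:k}})}{\mathrm d\nu}\right\|_{2,\nu},$$

*with value $\infty$ if one of the densities does not exist. Let $C_p(k)=\sum_{j=0}^k\kappa_p(j)$.*

Thus $C_1(k)$ and $C_2(k)$ are the quantities $C(k;\rho,\nu)$ and $\bar C(k;\rho,\nu)$ of (Farahmand et al. 2016).

**Definition 2** (Error Levels)**.** *For $p\in\{1,2\}$, with maxima over $1\le t<T$ and $t\le s<m(t)$ (zero if $T=1$), set*

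$$\varepsilon_p=\max_{t,s}\|e_{t,s}\|_{p,\nu}+V_{\max}\sup_\pi\|\Delta\mathcal P^\pi\|_{1,p(\nu)},\qquad d_p=\max_t\|\delta_{m(t)}\|_{p,\nu}.$$

**Theorem 1.** *In the setting of Section 2, assume that $|\hat V_{t,s}|\le V_{\max}$ for all iterates. Let $p\in\{1,2\}$ and $C_p(T-1)<\infty$. Then*

$$\big\|V_1^*-V_1^{\bar\pi}\big\|_{1,\rho}\le 2\,C_p(T-1)\,\big(H\varepsilon_p+d_p\big).$$

*In particular, if $\kappa_p(k)\le K$ for all $k<T$, then*

$$\big\|V_1^*-V_1^{\bar\pi}\big\|_{1,\rho}\le 2K\,\big(TH\varepsilon_p+Td_p\big).$$

Since $C_p(T-1)\le C_p(T)$, this gives the bounds of (Farahmand et al. 2016) with $c_1=2$ and $c_2=2K$. We read their subscript "$1/2$" as "1 or 2".

Their $L_2$ clause needs a comment. It uses a norm $\|\Delta\mathcal P^\pi\|_{2,2(\nu)}$ whose inner integral, $\int|\Delta\mathcal P^\pi(\mathrm dy|x)|^2$, requires a reference measure. If it is the squared $L_2$ norm of the density with respect to $\nu$, or any other probability measure, then Cauchy–Schwarz gives

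$$\|\Delta\mathcal P^\pi\|_{1,2(\nu)}\le\|\Delta\mathcal P^\pi\|_{2,2(\nu)},$$

and Theorem 1 implies the clause. With counting measure the clause is false (Example 2). Also, the loss must remain in $L_1(\rho)$, as it does in both of their displayed bounds (Example 3).

Related bounds for lookahead policies are known for discounted problems with uniformly bounded errors (Lowrey et al. 2019; Bhardwaj, Choudhury, and Boots 2021; Sikchi, Zhou, and Held 2021). In finite horizon, (Efroni, Ghavamzadeh, and Mannor 2020) treat uniform errors and plans that end at fixed checkpoints, while (Musavi and Ornik 2026) use a mixing assumption. The argument of (Xie and Jiang 2020) also avoids an error recursion, but it uses the Bellman residuals of a single value estimate. Applied directly to $\bar\pi$, it leaves the differences $\hat V_{t+1,t+1}-\hat V_{t,t+1}$ between successive plans, which still have to be estimated. These differences do not arise below.

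**Proof of Theorem 1.** Let $\sigma^0=\pi^*$, and for $1\le t<T$ let

$$\sigma^t=\big(\underbrace{\pi_{1,1},\dots,\pi_{t-1,t-1}}_{\text{already executed}},\ \underbrace{\pi_{t,t},\dots,\pi_{t,m(t)-1}}_{\text{plan made at time }t},\ \underbrace{\pi^*_{m(t)},\dots,\pi^*_T}_{\text{optimal}}\big).$$

Write $\mathbb E_t$ for expectation over the trajectory $(X_s,A_s)$ of $\sigma^t$ in the true MDP with $X_1\sim\rho$, and $J_t$ for its expected total reward. Inside expectations, a function whose last index is $s$ is evaluated at $X_s$ or $(X_s,A_s)$. Since $\sigma^{T-1}=\bar\pi$ and $V_1^*\ge V_1^{\bar\pi}$, the loss to be bounded is $J_0-J_{T-1}$.

*Comparing consecutive plans.* Fix $1\le t<T$. Put $m=m(t)$ and $b_{t,s}=e_{t,s}+\Delta\mathcal P\,\hat V_{t,s+1}$. Equation (1) says that

$$r_s(x,a)+b_{t,s}(x,a)\le \hat V_{t,s}(x)-(\mathcal P\hat V_{t,s+1})(x,a),$$

with equality for $a=\pi_{t,s}(x)$. For $i\in\{t-1,t\}$, apply $\mathbb E_i$ and sum over $t\le s<m$. The right side telescopes to $\mathbb E_i[\hat V_{t,t}-V_m^*-\delta_m]$. Both policies follow $\pi^*$ from time $m$, so $\mathbb E_iV^*_m$ is their expected reward from that time on. Hence

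$$J_i+\mathbb E_i\Big[\sum_{s=t}^{m-1}b_{t,s}+\delta_m\Big]\le \mathbb E_i\Big[\sum_{s<t}r_s+\hat V_{t,t}\Big],$$

with equality for $i=t$. The two policies agree before time $t$, so the right side is the same for both. Subtracting gives

$$J_{t-1}-J_t\le(\mathbb E_t-\mathbb E_{t-1})\Big[\sum_{s=t}^{m(t)-1}b_{t,s}+\delta_{m(t)}\Big]. \tag{2}$$

*Adding the comparisons.* Sum (2) over $1\le t<T$. The left side becomes the loss. On the right, collect the terms belonging to each time $s\in\{1,\dots,T\}$.

- There are at most $H$ terms $(\mathbb E_t-\mathbb E_{t-1})b_{t,s}$, since $s-H<t\le s$.
- The indices $t$ with $m(t)=s$, if any, form an interval $\{u,\dots,v\}$. Their terms $(\mathbb E_t-\mathbb E_{t-1})\delta_s$ add up to the single difference $(\mathbb E_v-\mathbb E_{u-1})\delta_s$.

Finally,

$$|b_{t,s}(x,a)|\le|e_{t,s}(x)|+V_{\max}\int|\Delta\mathcal P(\mathrm dy|x,a)|, \tag{3}$$

so $x\mapsto b_{t,s}(x,\pi(x))$ has $L_p(\nu)$ norm at most $\varepsilon_p$ for every decision rule $\pi$. Hölder's inequality, applied with the density of $X_s$, gives for every $i$

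$$|\mathbb E_i\,b_{t,s}|\le\kappa_p(s-1)\,\varepsilon_p,\qquad|\mathbb E_i\,\delta_s|\le\kappa_p(s-1)\,d_p.$$

Time $s$ therefore contributes at most $2\kappa_p(s-1)(H\varepsilon_p+d_p)$. Summing over $s$ proves the first bound. The second follows from $C_p(T-1)\le KT$. $\square$

## 4 Examples

The proof does not use this section. The first example shows what is lost by passing through value errors, and the other two justify our reading of the $L_2$ clause. Backups are exact in all three.

**Example 1 (Adding value errors loses a factor of order $H$).** Let $H<T$. Take states $1,\dots,T$, one action, zero rewards, and transitions $x\mapsto\min\{x+1,T\}$, starting from state 1. The model is exact, $\bar V_T=\mathbf 1_{\{T\}}$, and $\bar V_s=0$ for $s<T$. Let $\nu$ give mass $\eta\in(0,1)$ to state $T$ and spread the rest uniformly over the other states. Then $\varepsilon_1=0$ and $d_1=\eta$, so

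$$C_1(T)\,(H\varepsilon_1+d_1)=2+\frac{\eta\,(T-1)^2}{1-\eta}\longrightarrow2\qquad(\eta\to0).$$

However, each plan made at a time $T-H\le t<T$ overestimates the value along the trajectory by 1. Thus

$$\sum_{t=1}^{T-1}\big|\hat V_{t,t+1}-V^*_{t+1}\big|(X_{t+1})=H.$$

Bounding the loss by this sum cannot give the theorem with a universal constant. In the sum of (2), these errors cancel before any absolute value is taken.

**Example 2 (The inner $L_2$ norm cannot use counting measure).** Let $T=2$ and $H=1$. The states are an initial state $x_0$ and two disjoint sets $G$ and $B$, each of $n$ absorbing states. From $x_0$, one action leads to a uniform state in $G$ and the other to a uniform state in $B$. Put $r_1=0$ and $r_2=\bar V_2=\mathbf 1_G$. The model interchanges the two actions at $x_0$ and is otherwise exact. Let $\nu$ give mass $1/3$ to each of $\{x_0\}$, $G$, and $B$, uniformly within each.

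TADP moves to $B$ and loses 1. Here $V_{\max}=1$, $d_2=0$, and $\kappa_2(k)=\sqrt3$ for all $k$. Yet for every $\pi$,

$$\Big[\sum_x\nu(x)\sum_y|\Delta\mathcal P(y|x,\pi(x))|^2\Big]^{1/2}=\sqrt{\frac{2}{3n}}\longrightarrow0\qquad(n\to\infty).$$

So no universal constant works with this norm. The bound does hold with it if $V_{\max}$ is replaced by $\max_{t,s}\|\hat V_{t,s}\|_{\ell_2}$. One only has to use Cauchy–Schwarz in (3).

**Example 3 (The loss cannot be measured in $L_2(\rho)$).** Let $T=2$ and $H=1$, with an exact model. From state $x_0$, two actions lead to absorbing states $y$ and $z$, respectively. Put $r_1=0$, $r_2=\mathbf 1_{\{z\}}$, and $\bar V_2=\mathbf 1_{\{z\}}+2\cdot\mathbf 1_{\{y\}}$. For $0<\eta\le1/2$, in the order $(x_0,y,z)$, take

$$\rho=(\eta,\,0,\,1-\eta),\qquad\nu=(\eta^2,\,\eta^2,\,1-2\eta^2).$$

Then $\kappa_2(k)^2\le3$ for all $k$, $\varepsilon_2=0$, and $d_2=2\eta$, so $C_2(T)(H\varepsilon_2+d_2)=O(\eta)$. TADP moves from $x_0$ to $y$ and loses 1 there. Hence $\|V_1^*-V_1^{\bar\pi}\|_{2,\rho}=\sqrt\eta$, which is not $O(\eta)$.
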